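# Entailment Can Be Extracted Exactly from an Ideal Language Model That Is Not Allowed to Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Does text alone determine the semantic relations between sentences? Merrill, Warstadt and Linzen (2022) proposed a test that reads entailment off the text probabilities of Gricean speakers. The test has false positives, and their erratum asks whether these are unavoidable. We prove that they are not. For every Gricean speaker, $x$ entails $y$ if and only if an ideal language model prompted with $x$ almost surely goes on to say $y$, provided each of its attempts to stop is overwritten with $x$. Under a mild condition, the same procedure recovers the probability that $y$ is true. For a language of $n$ sentences whose listeners respond only to denotations, texts of length $n+1$ determine entailment, and texts of length $n$ do not. We also give exact tests for mixed populations of speakers and for speakers who are deliberately redundant.

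## 1 Introduction

A language model (LM) observes what people write but not the situations they write about. Bender and Koller (2020) conclude that it cannot learn meaning. Merrill, Warstadt and Linzen (2022; henceforth MWL) reply that authors who try to be truthful and informative (Grice, 1975) leave traces of meaning in the distribution of text. Their main theorem asserts that, for such *Gricean* speakers, $x$ entails $y$ exactly when

$$\frac{p(xy)}{p(x\#)}=\frac{p(yy)}{p(y\#)},\tag{1}$$

where $\#$ marks the end of a text.

Only one direction is true. As Benjamin Spector and Emmanuel Chemla noticed, (1) can also hold when $y$ nearly contradicts $x$. MWL's erratum leaves open whether any method based on form can separate the two cases. The closest later work, by Merrill et al. (2024), evaluates (1) on neural LMs and adapts it to redundant speakers, but keeps this caveat. Other formal limits concern different problems, such as learning from assertion queries (Merrill et al., 2021) and recovering the intention behind a single utterance (Cheng and Cotterell, 2026).

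We answer the erratum's question. Theorem 1 gives three distributional relations, each equivalent to entailment under every Gricean speaker. They require no knowledge of the speaker's parameters, and the language may be infinite. The idea is that stopping and repeating oneself are exactly the same evidence about what one believes. An LM whose stop token is replaced by a repetition therefore behaves like a single speaker with fixed beliefs who talks forever. That speaker eventually says every consequence of the prompt and never says anything false. Under an assumption that MWL also use, the speaker eventually says *every* true sentence, so truth conditions can be recovered as well (Theorem 2).

These tests use longer texts than (1), and they have to. For $n$ sentences and listeners who respond only to denotations, the text length needed in the worst case is exactly $n+1$ (Theorems 3 and 4). In particular, no formula in the probabilities of two-token texts repairs (1).

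We then vary the speaker model. Exact tests exist for context-dependent costs, mixed populations, and noise-tolerant speakers who sometimes say false things (Theorems 5 and 6). However, if speakers choose whole texts at once, the text distribution can be independent of the entailment relation (Theorem 7).

## 2 Definitions

### 2.1 Sentences and Worlds

We use the framework of MWL, except that the set $\mathcal X$ of sentences may be countably infinite. The set $\mathcal W$ of worlds is countable and has a prior $p(w)>0$. Each sentence $x$ has a nonempty denotation $[\![x]\!]\subseteq\mathcal W$, and $x$ *entails* $y$ if $[\![x]\!]\subseteq[\![y]\!]$. Let $T(w)$ be the set of sentences true in $w$.

A *token* is a sentence or the stop token $\#$, with $[\![\#]\!]=\mathcal W$. A *context* is an element of $\mathcal X^*$. A *text* is a context, possibly followed by $\#$, in which case it is *complete*. Its length counts tokens, and its denotation is the intersection of their denotations.

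### 2.2 Speakers and Odds

A speaker in world $w$ draws tokens from $p(s\mid z,w)$ until it draws $\#$. The probability that its output begins with $z$ is $p(z\mid w)=\prod_t p(z_t\mid z_{<t},w)$. An *ideal LM* computes $p(z)=\sum_w p(w)p(z\mid w)$. The posterior $p(w\mid z)$ conditions on $z$ having been uttered.

All speakers in our tests stop with positive probability in every context they can reach. We may therefore define the *odds* of a sentence against stopping:

$$\rho(s\mid z)=\frac{p(zs)}{p(z\#)},\qquad \rho(s\mid z,w)=\frac{p(s\mid z,w)}{p(\#\mid z,w)}.$$

Test (1) says that $\rho(y\mid x)=\rho(y\mid y)$. Since $p(zs\mid w)=p(z\#\mid w)\rho(s\mid z,w)$, we have

$$\rho(s\mid z)=\sum_w p(w\mid z\#)\,\rho(s\mid z,w),\qquad p(w\mid zs)=p(w\mid z\#)\,\frac{\rho(s\mid z,w)}{\rho(s\mid z)}.\tag{2}$$

Here $w$ ranges over worlds with $p(z\mid w)>0$, and the second identity assumes $p(zs)>0$. We write $\mathcal C(x)$ for the set of contexts of positive probability that begin with $x$.

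### 2.3 Listeners and Costs

A *listener* assigns a distribution $\ell(\cdot\mid z)$ on $\mathcal W$ to each consistent text $z$. We set $\ell(w\mid z)=0$ for inconsistent $z$, and write $\ell(w)$ when $z$ is empty.

**Definition 1.** A speaker is *Gricean* if there are a listener $\ell$, a number $\alpha>0$, and token costs $c(s)$ such that, with $q_s=e^{-c(s)}$ and for all $w\in[\![z]\!]$,

$$p(s\mid z,w)=\frac{q_s}{Z(z,w)}\left(\frac{\ell(w\mid zs)}{\ell(w\mid z)}\right)^{\alpha}.\tag{3}$$

Here $Z(z,w)$ normalizes over tokens, and we require:

- **(G1)** $\ell(w\mid z)>0$ if and only if $w\in[\![z]\!]$.
- **(G2)** If $[\![z]\!]\subseteq[\![s]\!]$, then $\ell(\cdot\mid zs)=\ell(\cdot\mid z)$.
- **(G3)** $\sum_s q_s<\infty$.

This is MWL's locally normalized speaker, which builds on the rational speech acts model (Goodman and Frank, 2016). We read their listener axiom as their erratum uses it: entailed sentences carry zero information, and exactly the false ones carry information $-\infty$. (Read world by world, the printed axiom would make every true sentence uninformative.) Condition (G3) is automatic in their setting of finite $\mathcal X$.

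Shifting all costs by a constant, we assume $\sum_s q_s=1$. Put $\kappa_s=q_s/q_\#$. Then

$$\rho(s\mid z,w)=\kappa_s\big(\ell(w\mid zs)/\ell(w\mid z)\big)^\alpha.\tag{4}$$

An entailed sentence thus has odds $\kappa_s$ in every world. This is the observation behind MWL's Lemma 2.

A listener is *denotational* if $\ell(\cdot\mid z)$ depends only on $[\![z]\!]$. It is *monotone* if $\ell(w\mid zs)\ge\ell(w\mid z)$ for all $w\in[\![zs]\!]$. A *literal* listener, which conditions its prior on $[\![z]\!]$, has both properties.

## 3 A Two-Sentence Language

A small example shows both the problem and the remedy. Let $x$ be "Some students passed" and let $y$ be "All students passed." In world $w_1$, of prior probability $1/5$, only $x$ is true. In world $w_2$ both are true. Take equal costs and a literal listener with the same prior, and choose $\alpha$ so that $(5/4)^\alpha=2$.

**Proposition 1.** *In this language, $\rho(y\mid y)=1$ and $\rho(y\mid x^k)=2/(1+2^{k-1})$.*

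*Proof.* The first claim follows from (2) and (4). In $w_1$, the tokens $x$ and $\#$ each have probability $1/2$. In $w_2$, until $y$ is said, they each have probability $1/4$ and $y$ has probability $1/2$. Hence

$$\rho(y\mid x^k)=\frac{\frac45\cdot4^{-k}\cdot\frac12}{\frac45\cdot4^{-k-1}+\frac15\cdot2^{-k-1}}=\frac{2}{1+2^{k-1}}.\qquad\square$$

### 3.1 Discussion

At $k=1$, test (1) wrongly reports that *some* entails *all*. This false positive is not even a near contradiction. Nor would it help to define entailment through incompatibility, as Brandom (2008) does, because every text here has positive probability.

The non-entailment shows up in the decay of the odds. The longer a speaker goes on without saying $y$, the less likely it is that they believe $y$. In larger languages, repeating $x$ is not enough to produce this decay (§5). We will let the LM supply the rest of the context.

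## 4 Gricean Speakers

### 4.1 Definition

**Definition 2.** The *forced continuation* of $x$ starts from $z=x$ and repeats the following step forever. Draw a token $s$ with probability $p(zs)/p(z)$. If $s$ is a sentence, append it to $z$. If $s=\#$, append $x$ instead, and call the step a *restart*.

This process depends only on the LM. Let $N_m(x,y)$ be the probability that it makes $m$ restarts before it ever draws $y$.

### 4.2 Results

Appendix B contains the proofs. First, restarts do not distort the LM's implicit inference about the world.

**Lemma 1.** *For a Gricean speaker, the draws of the forced continuation of $x$ have the same law as those of the following process: sample $w$ once from $p(\cdot\mid x)$, then follow Definition 2, drawing from $p(\cdot\mid z,w)$.*

Second, a speaker has only a finite amount of information to convey, and so keeps trying to stop.

**Lemma 2.** *Run this process in a fixed world $w$, from any $z\in\mathcal C(x)$ true in $w$. The expected number of draws needed for $m$ restarts is at most*

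$$\frac m{q_\#}+\alpha\log\frac1{\ell(w\mid z)}.$$

Together these give the main result.

**Theorem 1.** *For every Gricean speaker and all $x,y\in\mathcal X$, the following are equivalent.*

- **(a)** *$x$ entails $y$.*
- **(b)** *$\dfrac{p(zy)}{p(z\#)}=\dfrac{p(yy)}{p(y\#)}$ for every $z\in\mathcal C(x)$.*
- **(c)** *$\displaystyle\inf_{z\in\mathcal C(x)}\frac{p(zy)}{p(z\#)}>0$.*
- **(d)** *The forced continuation of $x$ draws $y$ with probability $1$.*

More can be recovered if true texts cannot push the listener's belief in the actual world arbitrarily close to zero. Let $\lambda(w)=\inf\{\ell(w\mid z):w\in[\![z]\!]\}$. The condition $\lambda(w)>0$ holds for monotone listeners. It also follows from the assumption, made in MWL's Theorem 3, that true texts carry nonnegative information.

**Theorem 2.** *Suppose a Gricean speaker has $\lambda(w)>0$ for all $w$. Then the set of sentences drawn by the forced continuation of $x$ has the same law as $T(w)$ for $w\sim p(\cdot\mid x)$. In particular,*

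$$\Pr[y\text{ is ever drawn}]=p([\![y]\!]\mid x).$$

*If the listener is monotone, then also*

$$0\le p([\![y]\!]\mid x)-\big(1-N_m(x,y)\big)\le(1+\kappa_y)^{-m}.$$

### 4.3 Discussion

MWL's test is the single case $z=x$ of (b). Theorem 1 shows that the odds of $y$ either are constant on $\mathcal C(x)$ or come arbitrarily close to zero. Consequently, (c) remains correct for an imperfect LM whose odds are off by any bounded factor.

Under Theorem 2, an entailed sentence scores $1$, while a sentence that few speakers of $x$ believe scores near $0$. The LM also determines all the nonempty sets $T(w)$, since they are the atoms of the laws in the theorem. It therefore determines the semantic model, up to merging worlds that no sentence distinguishes and dropping worlds where no sentence is true.

Two ingredients have precedents. Sampling a latent variable by generating an infinite continuation is the predictive resampling of Fong, Holmes and Walker (2023), which rests on Doob (1949). Overwriting a stop token resembles the budget forcing of Muennighoff et al. (2025). In general, overwriting would bias the implied posterior. Lemma 1 identifies a replacement that does not.

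## 5 Decoding Entailment from Short Texts

Theorem 1 refers to arbitrarily long texts. For finite languages and denotational listeners, finitely many equations suffice. Appendix C proves the results of this section and the next.

**Theorem 3.** *Let $|\mathcal X|=n\ge2$, and let the speaker be Gricean with a denotational listener. Then $x$ entails $y$ if and only if both of the following hold.*

1. *$\rho(y\mid z)=\rho(y\mid y)$ for all $z\in\mathcal C(x)$ with $|z|\le n$.*
2. *$p(zxxy)+p(zyxx)=2\,p(zxyx)$ for all $z\in\mathcal C(x)$ with $|z|\le n-2$.*

These equations involve texts of length at most $n+1$. No test of any form can use less.

**Theorem 4.** *For every $n\ge2$, there are two Gricean speakers with denotational listeners, over the same $n$ sentences, that give the same probability to every text of length at most $n$. For the first, all sentences entail each other. For the second, no sentence entails another.*

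Merrill et al. (2024) consider the variant $\rho(y\mid x^j)=\rho(y\mid y^j)$ of (1), which repeats the premise. For $n\ge3$, our second speaker satisfies this equation for all $x$, $y$ and $j$, so that variant has false positives too. Restricting to literal listeners lowers the length in Theorem 4 by at most one.

## 6 Decoding Entailment from Samples

Forced continuation gives a sampling algorithm whose cost has no explicit dependence on the number of sentences or worlds. Let $H=-\sum_wp(w\mid x)\log\ell(w\mid x)$ be the listener's cross-entropy after $x$.

**Corollary 1.** *Fix a Gricean speaker and $\epsilon,\delta\in(0,1)$. Put*

$$J=\left\lceil\frac{\log(1/\delta)}{\epsilon}\right\rceil,\qquad m=\left\lceil\frac{\log(J/\delta)}{\log(1+\rho(y\mid y))}\right\rceil.$$

*Run $J$ independent forced continuations of $x$ for $m$ restarts each, and accept if all of them draw $y$. If $x$ entails $y$, this accepts with probability at least $1-\delta$. If $p([\![y]\!]\mid x)\le1-\epsilon$, it rejects with probability at least $1-\delta$. The expected number of draws is at most $J(m/q_\#+\alpha H)$.*

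Reading a corpus can be exponentially less efficient than prompting the ideal LM.

**Corollary 2.** *For the two speakers constructed for Theorem 4 and any $x\ne y$, deciding entailment with success probability $2/3$ requires at least $2^n/3$ independent complete texts. With forced continuation, $O(n^2\log n)$ expected draws suffice.*

In this example all four probabilities in (1) are at least $1/(4n^2)$. Thus MWL's score can be cheap to estimate from a corpus while entailment itself is not.

## 7 Generality of the Tests

Real corpora have many authors, and people are more redundant than Definition 1 predicts (Degen et al., 2019; Merrill et al., 2024). Merrill et al. suggest that one cause is explanation: a context can make a sentence cheaper to process. Both features can make (1) fail for entailed pairs, but neither affects (c). Proofs are in Appendix D.

**Theorem 5.**

1. *Replace the costs of a Gricean speaker by context-dependent costs with $\sup_{s,z}|c(s\mid z)-c(s)|<\infty$. Then (a), (c) and (d) remain equivalent.*
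2. *Let $p$ be a countable mixture of Gricean speakers $\theta$ who share the denotations but have their own priors, listeners, costs and $\alpha$. Suppose that $0<\inf_\theta\kappa^\theta_s\le\sup_\theta\kappa_s^\theta<\infty$ for each sentence $s$. Then (a) and (c) remain equivalent.*

Merrill et al. (2024) also consider speakers who repeat themselves in case the listener misses a sentence. We use the following locally normalized version of their idea. Each occurrence of $s$ is missed independently with probability $\eta_s\in(0,1)$. Let $\tilde z$ be the part of $z$ that is heard, let $\ell$ be literal with a positive prior, and put $G(z,w)=\mathbb E[\ell(w\mid\tilde z)^\alpha]$. A *noise-tolerant* speaker has odds

$$\rho(s\mid z,w)=\kappa_s\,G(zs,w)/G(z,w).$$

This speaker produces false and even contradictory texts with positive probability. We correct for this by subtracting a baseline from the odds:

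$$e_s(z)=\rho(s\mid z)-\inf_{z'\in\mathcal X^*}\rho(s\mid z').$$

**Theorem 6.** *Let $\mathcal X$ and $\mathcal W$ be finite, with some sentence true in each world. For a noise-tolerant speaker, $s$ is a tautology if and only if $e_s\equiv0$. If neither $x$ nor $y$ is a tautology, then*

$$[\![x]\!]\subseteq[\![y]\!]\iff\inf_{z\in\mathcal X^*}\frac{e_y(z)}{e_x(z)}>0.$$

One assumption that cannot be dropped is that speakers choose one sentence at a time. A *globally normalized* Gricean speaker chooses a complete text $z$ with probability proportional to $\ell(w\mid z)^\alpha\prod_tq_{z_t}$. MWL remark in a footnote that their analysis also applies to this variant. However, no exact test exists for it.

**Theorem 7.** *Fix a finite $\mathcal X$ and positive token weights $q_s$ summing to $1$. Every preorder on $\mathcal X$ is the entailment relation of a globally normalized Gricean speaker, with a literal listener, whose text distribution is $p(z)=\prod_tq_{z_t}$.*

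## 8 Conclusion

The conclusion that MWL set out to prove is true: an ideal LM of Gricean speakers determines entailment. The evidence lies in what speakers continue not to say, and exposing it can take texts as long as the number of sentences in the language. It remains to be seen whether trained LMs are accurate enough on long, repetitive contexts for forced continuation to work.

## A Limitations

Our results concern ideal LMs, and we report no experiments. The conditions in Theorem 1 are not finite procedures. To make them finite we assume either a finite language with a denotational listener (Theorem 3) or a margin $\epsilon$ (Corollary 1). The lower bounds are worst-case. They use $\alpha=1$ and, as MWL's definition allows, listener priors that may differ from $p(w)$.

## B Proofs for Gricean Speakers

**Proof of Lemma 1.** We show by induction that, in the second process, the law of $w$ given the draws so far is $p(\cdot\mid z)$, where $z$ is the current context. This holds at the start.

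If it holds at $z$, the next draw is $s$ with probability $\sum_wp(w\mid z)p(s\mid z,w)=p(zs)/p(z)$, as in Definition 2. By Bayes' rule, the law of $w$ then becomes $p(\cdot\mid zs)$. This completes the step when $s$ is a sentence.

Suppose $s=\#$. Since $z$ entails $x$, (4) gives $\rho(x\mid z,w)=\kappa_x$ for all $w\in[\![z]\!]$. By (2), $p(\cdot\mid z\#)=p(\cdot\mid zx)$, and $zx$ is the new context. $\square$

**Proof of Lemma 2.** By (G1), every context reached is true in $w$. For such a context $u$, put $h(u)=-\alpha\log\ell(w\mid u)\ge0$ and $p_s=p(s\mid u,w)$. By (G2), $p_\#=q_\#/Z(u,w)$. For $p_s>0$, equation (3) and the inequality $\log t\le t-1$ give

$$h(us)-h(u)=\log\frac{q_s}{p_s}+\log\frac{p_\#}{q_\#}\le\frac{q_s}{p_s}+\frac{p_\#}{q_\#}-2.$$

Average over $s$ with weights $p_s$. Since $\sum_sq_s=1$, the expected change in $h$ is at most $p_\#/q_\#-1$. Overwriting $\#$ does not affect this, because $h(u\#)=h(u)=h(ux)$.

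Let $\tau\le\infty$ be the number of draws needed for $m$ restarts. Sum the bound over the first $\min(\tau,k)$ draws. The expected sum of the terms $p_\#$ is the expected number of restarts among these draws, which is at most $m$. Since $h\ge0$,

$$0\le h(z)+m/q_\#-\mathbb E[\min(\tau,k)].$$

Now let $k\to\infty$. $\square$

In particular, in every world there are almost surely infinitely many restarts. By Lemma 1, the same is true of the forced continuation.

**Lemma 3.** *Consider a random sequence of tokens in which, given any history, the next token is at least $\kappa$ times as likely to be $y$ as to be $\#$. The probability that $\#$ occurs $m$ times before any $y$ is at most $(1+\kappa)^{-m}$.*

*Proof.* Fix a history. Let $a$ and $b$ be the probabilities that the next token from $\{\#,y\}$ exists and is $\#$ or $y$, respectively. Summing over the intervening tokens gives $b\ge\kappa a$. Since $a+b\le1$, we get $a\le1/(1+\kappa)$. Apply this at the start and after each of the first $m-1$ occurrences of $\#$. $\square$

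**Proof of Theorem 1.**

(a)⇒(b). Every $z\in\mathcal C(x)$ entails $y$, and so does $y$ itself. By (2) and (4), both sides of (b) equal $\kappa_y$.

(b)⇒(c). The right side of (b) is $\kappa_y>0$.

(c)⇒(d). Let $\kappa>0$ be the infimum. The forced continuation stays in $\mathcal C(x)$ and almost surely restarts infinitely often. By Lemma 3, the probability that it never draws $y$ is at most $N_m(x,y)\le(1+\kappa)^{-m}$ for every $m$.

(d)⇒(a). Suppose $w\in[\![x]\!]\setminus[\![y]\!]$. By (G1), $p(w\mid x)>0$, and the speaker in $w$ never draws $y$. By Lemma 1, the forced continuation avoids $y$ with probability at least $p(w\mid x)$. $\square$

**Proof of Theorem 2.** Use Lemma 1 and condition on $w$. A false sentence is never drawn. By (4), a true sentence $y$ always has odds at least $\kappa_y\lambda(w)^\alpha>0$, so Lemmas 2 and 3 show that it is almost surely drawn. As $\mathcal X$ is countable, the set of sentences drawn is almost surely $T(w)$.

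Now let the listener be monotone. Given $w$, the probability of $m$ restarts before any $y$ is $1$ if $y$ is false. If $y$ is true, its odds are at least $\kappa_y$, so this probability is at most $(1+\kappa_y)^{-m}$. Averaging over $w$ gives the bound. $\square$

## C Proofs for Length and Sample Bounds

**Proof of Theorem 3.** Because the listener is denotational, $p(s\mid z,w)$ and $Z(z,w)$ depend on $z$ only through $[\![z]\!]$.

Suppose $x$ entails $y$. Condition 1 follows from Theorem 1. Appending $x$ or $y$ to $z\in\mathcal C(x)$ does not change its denotation, so the three texts in condition 2 are equally likely in every world.

Conversely, suppose both conditions hold but $x$ does not entail $y$. Choose $w^*\in[\![x]\!]\setminus[\![y]\!]$ so that $T=T(w^*)$ is maximal under inclusion among such worlds. Let $z$ list the elements of $T$ once each, starting with $x$. Then $z\in\mathcal C(x)$ and $|z|\le n-1$. For $w\in[\![z]\!]$, put

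$$\mu(w)=p(w)p(z\mid w)>0,\qquad r(w)=\left(\frac{\ell(w\mid zy)}{\ell(w\mid z)}\right)^\alpha,\qquad A(w)=\frac1{Z(z,w)}.$$

Also put $Q=q_\#+\sum_{s\in T}q_s$.

*Case 1: $|z|\le n-2$.* Condition 1 gives $p(zy)>0$, so $[\![zy]\!]\ne\emptyset$. On this set, let $B(w)=1/Z(zy,w)$. Given $z$ and $w$, the continuations $xxy$, $xyx$ and $yxx$ have probabilities $q_x^2q_yr$ times $A^3$, $A^2B$ and $AB^2$, respectively. Hence

$$p(zxxy)-2p(zxyx)+p(zyxx)=q_x^2q_y\sum_{w\in[\![zy]\!]}\mu\, r A\,(A-B)^2.$$

Condition 2 therefore forces $Z(z,w)=Z(zy,w)$ for all $w\in[\![zy]\!]$.

Let $s\in\mathcal X\setminus T$. Every $w\in[\![zs]\!]$ has $T(w)\supsetneq T$, so it satisfies $y$ by maximality. Thus $[\![zs]\!]=[\![zys]\!]$. Writing $V(w)=\sum_{s\in\mathcal X\setminus T}q_s\ell(w\mid zs)^\alpha$, we obtain, for $w\in[\![zy]\!]$,

$$Z(z,w)=Q+\frac{V(w)}{\ell(w\mid z)^\alpha},\qquad Z(zy,w)=Q+\frac{V(w)}{\ell(w\mid zy)^\alpha}.$$

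The term $s=y$ shows that $V(w)>0$. So $\ell(w\mid z)=\ell(w\mid zy)$ on $[\![zy]\!]$, and $\ell(\cdot\mid z)$ puts all its mass on that set. This contradicts $\ell(w^*\mid z)>0$.

*Case 2: $|z|=n-1$.* Now $T=\mathcal X\setminus\{y\}$, so $A=1/(Q+q_yr)$. Condition 1, applied to $z$ and to $zx$, says that

$$\sum_{w\in[\![z]\!]}\mu A\,(r-1)=0,\qquad\sum_{w\in[\![z]\!]}\mu A^2(r-1)=0.$$

Subtract $Q+q_y$ times the second equation from the first. Since $1-(Q+q_y)A=q_yA(r-1)$, the result is

$$q_y\sum_{w\in[\![z]\!]}\mu A^2(r-1)^2=0.$$

This contradicts $r(w^*)=0$. $\square$

**Proof of Theorem 4.** Let $\mathcal X=\{s_1,\dots,s_n\}$. Both speakers have $\alpha=1$, $q_\#=1/2$ and $q_{s_i}=q=1/(2n)$. It suffices to show that both satisfy

$$p(s\mid z)=q_s\quad\text{for all tokens }s\tag{5}$$

at every context with $|z|\le n-1$. The tokens entailed by $z$ have probabilities proportional to $q_s$. So (5) holds once every sentence not entailed by $z$ has probability $q$.

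*First speaker.* There are two worlds. All sentences are true in one, which has prior probability $3/4$, and none is true in the other. The listener is literal with a uniform prior. Each sentence opens a text with probability $\frac34\cdot\frac{2q}{3/2}=q$. After one sentence, every token is entailed. So (5) holds at every context.

*Second speaker.* The worlds are $w_0,\dots,w_n$, and $s_i$ is false only in $w_i$. Thus no sentence entails another. Let $p(w_0)=(1+q)/2$, with the remaining mass spread evenly. If $z$ contains $k<n$ distinct sentences, the listener gives $1/2$ to $w_0$ and $1/(2(n-k))$ to each other world of $[\![z]\!]$. If $k=n$, it gives $1$ to $w_0$. This listener is denotational and satisfies (G1) and (G2).

Suppose $k\le n-2$. In $w_0$, every listener ratio in (3) is $1$. In $w_i\in[\![z]\!]$ with $i\geq1$, the ratio is $0$ for $s_i$, is $(n-k)/(n-k-1)$ for the other $n-k-1$ unused sentences, and is $1$ for the remaining tokens. In both cases $Z(z,w)=1$.

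Now let $z$ be any context whose proper prefixes contain at most $n-2$ distinct sentences. The product of the factors (3) telescopes to $p(z\mid w)=q^{|z|}\ell(w\mid z)/\ell(w)$. This equals $q^{|z|}$ at $w_0$ and $q^{|z|}n/(n-k)$ at each of the other $n-k$ worlds of $[\![z]\!]$. Hence $p(w_0\mid z)=p(w_0)$, and the other worlds of $[\![z]\!]$ are equally likely given $z$.

If $k\le n-2$, an unused sentence comes next with probability

$$p(w_0)\,q+(1-p(w_0))\cdot\frac{n-k-1}{n-k}\cdot q\,\frac{n-k}{n-k-1}=q.$$

If $k=n-1$, the unused sentence can be said only in $w_0$, where its ratio is $2$ and $Z=1+q$. Its probability is $p(w_0)\cdot2q/(1+q)=q$. This proves (5) for $|z|\le n-1$. $\square$

For $n\ge3$, the argument also covers every context $x^j$. So $\rho(y\mid x^j)=\kappa_y=\rho(y\mid y^j)$, as claimed in §5. For the claim about literal listeners, delete $w_0$ and use a uniform prior and its literal listener. The calculation for $k\le n-2$ goes through with $p(w_0)=0$ and gives agreement up to length $n-1$.

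**Proof of Corollary 1.** If $x$ entails $y$, Theorem 1(b) and Lemma 3 bound the rejection probability by $J(1+\rho(y\mid y))^{-m}\le\delta$. If $p([\![y]\!]\mid x)\le1-\epsilon$, Lemma 1 bounds the acceptance probability by $(1-\epsilon)^J\le\delta$. The bound on draws follows by averaging Lemma 2 over $w\sim p(\cdot\mid x)$. $\square$

**Proof of Corollary 2.** The two speakers agree on complete texts of length at most $n$, and these have total probability $1-2^{-n}$. The laws of corpora of $N$ texts are therefore within total variation distance $N2^{-n}$. Success probability $2/3$ under both speakers requires distance at least $1/3$.

For the upper bound, both speakers have $\rho(y\mid y)=1/n$ and $H\le\log(2n)$. For the second, $1-p([\![y]\!]\mid x)=(1-q)/(2(n-1))\ge1/(2n)$. Apply Corollary 1 with $\epsilon=1/(2n)$ and $\delta=1/3$. $\square$

## D Proofs for Other Speakers

**Proof of Theorem 5.**

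*Part 1.* Let $b$ bound $|c(s\mid z)-c(s)|$, and let $q_s(z)$ be $e^{-c(s\mid z)}$ normalized over tokens. Then $q_\#(z)\ge e^{-2b}q_\#$, so the proof of Lemma 2 applies with $e^{-2b}q_\#$ in the final bound. An entailed sentence $s$ has odds $q_s(z)/q_\#(z)\ge e^{-2b}\kappa_s$, which gives (a)⇒(c). These odds do not depend on $w$, which is all that Lemma 1 needs. The proofs of (c)⇒(d)⇒(a) are unchanged.

*Part 2.* Discard speakers of zero weight. Identities (2) hold with the pair $(\theta,w)$ as the latent variable. If $x$ entails $y$, they give $\rho(y\mid z)\ge\inf_\theta\kappa_y^\theta>0$ on $\mathcal C(x)$.

Conversely, suppose the infimum in (c) is $\kappa>0$ and there is a world $w\in[\![x]\!]\setminus[\![y]\!]$. Choose $\theta$ with

$$\gamma:=\frac{\kappa_x^\theta}{\sup_{\theta'}\kappa_x^{\theta'}}>\frac1{1+\kappa}.$$

Put $\beta(z)=p(\theta,w\mid z)$. Then $\beta(x)>0$, and (2) gives $\beta(zx)\ge\gamma\,\beta(z\#)$ for $z\in\mathcal C(x)$.

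Let $F_m(z)$ be the probability that the process of Definition 2, started from $z\in\mathcal C(x)$, makes $m$ restarts before drawing $y$. We claim that $F_m(z)\ge\gamma^m\beta(z)$. This is clear for $m=0$. For the inductive step, let $u$ range over contexts that avoid $y$ and have $p(zu)>0$. Then

$$F_{m+1}(z)=\sum_up(u\#\mid z)\,F_m(zux)\ge\gamma^{m+1}\sum_up(u\#\mid z)\,\beta(zu\#)=\gamma^{m+1}\beta(z).$$

The last equality holds because speaker $\theta$ in world $w$ never says $y$ and, by Lemma 2, almost surely stops. With Lemma 3 we get $\gamma^m\beta(x)\le(1+\kappa)^{-m}$ for every $m$. This contradicts the choice of $\gamma$. $\square$

**Proof of Theorem 6.**

*Step 1: the odds track truth.* Put $\nu_s=\eta_s\kappa_s$ and $d=\min_w\ell(w)^\alpha$. If $s$ is false in $w$, a final $s$ contributes to $G(zs,w)$ only when it is missed. So $\rho(s\mid z,w)=\nu_s$.

Suppose instead that $s$ is true in $w$ and occurs $k$ times in $z$. Both $G(z,w)$ and $G(zs,w)$ receive contributions only from the event that all sentences of $z$ false in $w$ are missed. On this event, $\ell(w\mid\tilde z)^\alpha\in[d,1]$. Hearing another $s$ cannot decrease this value. It can increase it, by at most $1$, only if all $k$ earlier copies were missed, which has conditional probability $\eta_s^k$. Therefore

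$$\kappa_s\le\rho(s\mid z,w)\le\kappa_s(1+\eta_s^k/d).\tag{6}$$

With $K=(1+1/d)\max_s\kappa_s$, identity (2) now gives

$$(\kappa_s-\nu_s)\,p([\![s]\!]\mid z\#)\le\rho(s\mid z)-\nu_s\le K\,p([\![s]\!]\mid z\#).\tag{7}$$

*Step 2: contexts can single out any set $T(w)$.* Fix $w$ and put $T=T(w)\ne\emptyset$. For a world $v$, let $a_s(v)$ be $\kappa_s$ if $s$ is true in $v$, and $\nu_s$ otherwise. Put

$$M_v=\sum_{s\in T}a_s(v),\qquad R_v=1+\sum_{s\in\mathcal X\setminus T}a_s(v).$$

Take an infinite sequence over $T$ in which $s$ has limiting frequency $f_s=\kappa_s/M_w$. Let $z^{(k)}$ be its prefix of length $k$.

The odds of $s$ in $v$ are always at least $a_s(v)$. By Step 1, they converge to $a_s(v)$ along this sequence if $s\in T$, and for every $s$ if $v=w$. Since $p(s\mid z,v)=\rho(s\mid z,v)/(1+\sum_{s'\in\mathcal X}\rho(s'\mid z,v))$, it follows that

$$\limsup_{k\to\infty}\frac1k\log\frac{p(z^{(k)}\mid v)}{p(z^{(k)}\mid w)}\le\sum_{s\in T}f_s\log\frac{a_s(v)}{\kappa_s}-\log\frac{M_v+R_v}{M_w+R_w}\le\log\frac{1+R_w/M_w}{1+R_v/M_v}.$$

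The last step uses Jensen's inequality, which bounds the sum by $\log(M_v/M_w)$.

We have $M_v\le M_w$ and $R_v\ge R_w$. If $T(v)\ne T$, one of these is strict, and the bound above is negative. Stopping probabilities are at least $1/(1+K|\mathcal X|)$, and $\mathcal W$ is finite. Hence the mass that $p(\cdot\mid z^{(k)}\#)$ gives to $\{v:T(v)=T\}$ tends to $1$.

*Step 3: the test.* A tautology $s$ never changes a literal listener's beliefs, so its odds are constant and $e_s\equiv0$. If $s$ is false in some world, then Step 2 and (7) show that $\inf_z\rho(s\mid z)=\nu_s$. By (7), $e_s(z)$ is then within constant factors of $p([\![s]\!]\mid z\#)$, which is positive.

So the infimum in the theorem is positive exactly when $p([\![y]\!]\mid z\#)/p([\![x]\!]\mid z\#)$ is bounded away from $0$. If $x$ entails $y$, this ratio is at least $1$. Otherwise, Step 2 applied to a world in $[\![x]\!]\setminus[\![y]\!]$ sends it to $0$. $\square$

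**Proof of Theorem 7.** Given a preorder $\preceq$, let the worlds be the nonempty upward-closed subsets of $\mathcal X$, and let $s$ be true in $w$ when $s\in w$. Then $x$ entails $y$ exactly when $x\preceq y$. Every text is true in the world $\mathcal X$, so every text is consistent.

Take $\alpha=1$ and the literal listener with a uniform prior. The weights $q(z)=\prod_tq_{z_t}$ form a probability distribution on complete texts. The speaker is

$$p(z\mid w)=\frac{q(z)\,\ell(w\mid z)}{Z(w)},\qquad Z(w)=\sum_{z\text{ complete}}q(z)\,\ell(w\mid z).$$

The numbers $Z(w)$ are positive and sum to $1$, so we may take $p(w)=Z(w)$. Then every complete text has probability $p(z)=q(z)\sum_w\ell(w\mid z)=q(z)$. Summing over completions gives the same formula for contexts. $\square$
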